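\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Convergent Temperature Schedules for SARSA on Gordon's Stochastic Shortest Path Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gordon's three-state Stochastic Shortest Path (SSP) problem is the standard example on which SARSA with linear function approximation chatters. Guin and Bhatnagar recently observed that, with a softmax policy and decreasing step-sizes $a_n$, the chattering stops. We explain this, and ask how fast the temperature $\tau_n$ can be lowered before the chattering returns. We prove almost sure convergence at every fixed temperature, and also when $\tau_n\geq C\sqrt{a_n\log n}$. This order is sharp: with a small constant in place of $C$, SARSA can chatter forever with probability one. Above the threshold, the limit is almost surely the SARSA fixed point if and only if $\sum_n a_n\tau_n=\infty$. Finally, with polynomially decaying square-summable step-sizes, the $\epsilon$-greedy algorithm makes at most $\log^*n+O(1)$ full oscillations in $n$ episodes, where $\log^*$ is the iterated logarithm.
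\end{abstract}

\section{Introduction}
In value-based Reinforcement Learning (RL), an agent estimates action values and uses the estimates to choose its actions. With function approximation, these choices change the approximation error in turn, and the estimates may oscillate instead of settling. This is called chattering. Its best known example is a small SSP problem due to Gordon \cite{gordon1996}.

Two reports on this example disagree. Zhang, Tachet des Combes and Laroche \cite{zhang2023} observe chattering of SARSA under a low-temperature $\epsilon$-softmax policy. They remark, following Gordon, that decaying step-sizes only slow it down. Guin and Bhatnagar \cite{guin2025} repeat the experiment with decaying step-sizes and see the chattering end altogether. They also point out that no temperature schedule has theoretical support. We ask \emph{why the chattering stops, and how fast the policy can be cooled without restarting it}.

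\subsection{Related Work}
Tabular SARSA converges under suitably decaying exploration \cite{singh2000}. With linear function approximation (LFA), Gordon \cite{gordon2000} argues that the iterates enter a bounded region. Convergence to a point is known when the policy is a Lipschitz function of the parameters with a small enough constant \cite{perkins2002,melo2008,zou2019}, including for SSP problems \cite{palmborg2023}. For softmax policies this is a lower bound on the temperature, so it excludes every schedule that tends to zero. In \cite{zhang2023}, large Lipschitz constants are allowed, and the conclusion is convergence of projected SARSA to a region. Differential inclusions are used in \cite{gopalan2022} to describe the possible limit sets of $\epsilon$-greedy methods, and Gordon's example is discussed there. On general problems, even tabular softmax SARSA can have several fixed points \cite{asadi2017}. Our results concern Gordon's problem, see Table~\ref{table1}.

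\begin{table}[ht]
\centering
\begin{tabular}{|p{3.3cm}|p{4.2cm}|p{5.8cm}|}
\hline
Temperature & Earlier work & This work\\
\hline
Fixed & Convergence if high \cite{melo2008,palmborg2023}, a region otherwise \cite{zhang2023} & Convergence at every temperature (Theorem~\ref{thm-fixed})\\
\hline
$\tau_n\to0$, above $C\sqrt{a_n\log n}$ & A region \cite{gordon2000} & Convergence, and an exact criterion for the limit (Theorem~\ref{thm-main})\\
\hline
$c\sqrt{a_n\log n}$, $c$ small & A region \cite{gordon2000} & Chattering forever (Theorem~\ref{thm-chatter})\\
\hline
Zero & A region \cite{gordon2000}, limit sets \cite{gopalan2022} & At most $\log^*n+O(1)$ full oscillations (Theorem~\ref{thm-greedy})\\
\hline
\end{tabular}
\caption{SARSA with LFA on Gordon's problem. Step-size conditions are given in the theorems.}
\label{table1}
\end{table}

The mechanism we find is a stable equilibrium from which a small perturbation starts a large excursion. In physics this is known as excitability \cite{lindner2004}. We use the Ordinary Differential Equation (ODE) method \cite{borkar2022}, exponential martingale bounds as in \cite{benaim1999}, and the change of measure behind large deviation lower bounds \cite{freidlin2012}.

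\subsection{Contributions}
\begin{enumerate}
\item We give an explicit function that decays along the mean ODE at every temperature. This proves what was observed in \cite{guin2025}.
\item We prove convergence from every initial point for temperatures down to the order $\sqrt{a_n\log n}$, and show that this order cannot be improved.
\item We find a second way in which fast cooling fails. If $\sum_na_n\tau_n<\infty$, SARSA can freeze at a continuum of values, all worse than that of the uniform policy.
\item We show that the starting times of successive full oscillations of $\epsilon$-greedy SARSA grow at least as fast as a tower of exponentials.
\end{enumerate}

\section{Preliminaries}
The problem has states $i_1,i_2,i_3$ and a terminal state $i_0$. Every episode starts in $i_1$. There, action $u_0$ leads to $i_2$ and action $u_1$ leads to $i_3$, both with reward $0$. The only action in $i_2$ terminates with reward $-2$, and the only action in $i_3$ terminates with reward $-1$. Rewards are maximized.

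The parameter is $q=(q(0),q(1),q(2))$. The components $q(0)$ and $q(1)$ estimate the values of the two actions in $i_1$. The states $i_2$ and $i_3$ share the estimate $q(2)$. Fix $\epsilon\in(0,1)$ and let $\rho=1-\epsilon$. In $i_1$ the agent uses the policy
\[
\pi_\tau(u_k\mid q)=\frac{\epsilon}{2}+\rho\,\frac{\exp(2q(k)/\tau)}{\exp(2q(0)/\tau)+\exp(2q(1)/\tau)},\qquad k=0,1.
\]
We call $\tau$ the temperature; it is twice the usual one, which simplifies the formulas. The case $\tau=0$ means the $\epsilon$-greedy policy, with any rule for breaking ties. Two points will be important:
\[
q^*=-\tfrac32(1,1,1),\qquad q^+=-(1+\tfrac\epsilon2)(1,1,1).
\]
Their entries are the returns of the uniform policy and of the best $\epsilon$-greedy policy, respectively.

We write $\Delta\xi_n=\xi_{n+1}-\xi_n$ and $\xi^\pm=\max(\pm\xi,0)$ for real quantities, and often drop the index. The letter $C$ denotes constants that may change from line to line.

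\section{SARSA Algorithm with Function Approximation}
In episode $n$, SARSA samples $u_{U_n}$ from $\pi_{\tau_n}(\cdot\mid q_n)$. It leaves $q(1-U_n)$ unchanged and sets
\[
\begin{split}
q_{n+1}(U_n)&=q_n(U_n)+a_n\big[q_n(2)-q_n(U_n)\big],\\
q_{n+1}(2)&=q_n(2)+a_n\big[U_n-2-q_n(2)\big].
\end{split}
\]
The initial point is arbitrary and there is no projection. We assume the following throughout.

\begin{assumption}[Step-Sizes]\label{a1}
$0<a_n\leq1$, $\sum_na_n=\infty$ and $\sum_na_n^2<\infty$.
\end{assumption}

Let $S_n=2U_n-1\in\{-1,1\}$ and
\[
x=q(1)-q(0),\quad m=q(0)+q(1)+3,\quad w=2q(2)+3,\quad y=w-m.
\]
In the coordinates $(x,m,w)$, the point $q^*$ is the origin and $q^+$ is $(0,\rho,\rho)$. The algorithm becomes
\begin{equation}\label{rec}
\Delta x=\tfrac a2(Sy-x),\qquad \Delta m=\tfrac a2(y-Sx),\qquad \Delta w=a(S-w).
\end{equation}
Hence $\Delta y=ab$, where $b=S(1+x/2)-m-\frac32y$. For $\tau_n>0$, the conditional mean of $S_n$ given the past is
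\[
h_n=\rho\tanh z_n,\qquad z_n=x_n/\tau_n .
\]

\begin{lemma}\label{lem-bound}
The iterates are bounded by a deterministic constant. Further, $\limsup|w_n|\leq\rho$ and $\limsup(|m_n|+|x_n|)\leq\rho$ a.s.
\end{lemma}
\begin{proof}
Every update is a convex combination, which gives the first claim. The series $\sum a_n(S_n-h_n)$ converges a.s.\ and $|h_n|\leq\rho$, which gives the bound on $w$. Each of $m\pm x$ is moved towards $w$ with step-size $a_nI\{S_n=\pm1\}$. These step-sizes have an infinite sum a.s., since each action has probability at least $\epsilon/2$.
\end{proof}

So for large $n$ we have $|w|\leq1$, $|m|+|x|\leq1-\epsilon/2$ and $|y|\leq2$. Let us define
\[
D=\tfrac12y^2-2x,\qquad G=D+m^2 .
\]
The leading noise terms cancel in the increments of these two functions.

\begin{lemma}\label{lem-G}
We have
\begin{equation}\label{D}
\Delta D=a\big[-\tfrac32y^2-my+x(1+Sy/2)\big]+\tfrac12a^2b^2 ,
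\end{equation}
and, for all large $n$,
\begin{equation}\label{G}
\Delta G\leq a\big[-y^2-\tfrac\epsilon2x^-+3x^+\big]+Ca^2 .
\end{equation}
\end{lemma}
\begin{proof}
Equation \eqref{D} follows from \eqref{rec}. Adding $\Delta(m^2)$ gives
\[
\Delta G=a\big[-\tfrac32y^2+x(1+S(y/2-m))\big]+O(a^2).
\]
For $x\geq0$, the term containing $x$ is at most $3x$. For $x<0$, it is at most $-|x|(\epsilon/2+|x|)+|xy|/2\leq-\epsilon|x|/2+y^2/16$.
\end{proof}

\section{Convergence Analysis at a Fixed Temperature}
The mean ODE of \eqref{rec} is
\begin{equation}\label{ode}
\dot x=\tfrac12(hy-x),\qquad\dot m=\tfrac12(y-hx),\qquad\dot w=h-w,
\end{equation}
with $h=\rho\tanh z$ and $z=x/\tau$. The plane $x=0$ is invariant. Off this plane, let
\[
H=\tau\log|\sinh z|-\rho m .
\]
Since $h\coth z=\rho$, the variable $y$ drops out of the derivative:
\begin{equation}\label{H}
\dot H=-\tfrac12(1-h^2)\,x\coth z\leq-\tfrac12(1-\rho^2)\max(|x|,\tau).
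\end{equation}

\begin{lemma}\label{lem-gas}
For every $\tau>0$, the origin is the globally asymptotically stable equilibrium of \eqref{ode}.
\end{lemma}
\begin{proof}
Solutions are bounded, because $w$ moves towards $h$ and $m\pm x$ move towards $w$. By \eqref{H}, $|\sinh z|e^{-\rho m/\tau}$ decays exponentially. Hence $x\to0$, and then $w\to0$ and $m\to0$. The convergence is uniform over bounded sets of initial points, which also gives stability.
\end{proof}

\begin{theorem}\label{thm-fixed}
If $\tau_n=\tau>0$ for all $n$, then $q_n\to q^*$ almost surely.
\end{theorem}
\begin{proof}
Under Assumption~\ref{a1}, a bounded stochastic approximation with a locally Lipschitz mean field and bounded martingale difference noise converges a.s.\ to a globally asymptotically stable equilibrium of its ODE, see Chapter 2 of \cite{borkar2022}. Now use Lemmas~\ref{lem-bound} and \ref{lem-gas}.
\end{proof}

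\section{Convergence Analysis with a Decaying Temperature}\label{sec-decay}
The ODE argument is not uniform in $\tau$, since $e^{-\rho m/\tau}$ varies by exponentially large factors. We therefore follow the sample paths directly.

\begin{assumption}[Temperatures]\label{a2}
The sequence $\tau_n>0$ is eventually nonincreasing, $\tau_n\to0$, and $\tau_n/\tau_{n+1}=1+o(a_n)$. For some $\nu\in(0,\infty)$ and all large $n$,
\[
a_n\log n\leq\nu\,\tau_n^2 .
\]
\end{assumption}

\begin{remark}
Let $a_n=a_0(n+1)^{-\alpha}$ with $1/2<\alpha<1$. Then $\tau_n=\tau_0(n+1)^{-\beta}$ with $0<\beta<\alpha/2$ satisfies the assumption for every $\nu$. The schedule $\tau_n=c\sqrt{a_n\log(n+2)}$ satisfies it with $\nu=c^{-2}$.
\end{remark}

\subsection{Noise and Drift}
\begin{lemma}\label{lem-noise}
Let each $c_j$ be determined by the history before episode $j$. Almost surely, for all large $k$ and all $l\geq k$,
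\[
\Big|\sum_{j=k}^{l-1}\frac{a_j}{\tau_j}c_j(S_j-h_j)\Big|\leq\frac1{10}+10\nu\sum_{j=k}^{l-1}a_jc_j^2 .
\]
Given any history before episode $n$, the bound holds for all $l\geq k\geq n$ with probability $1-O(1/n)$.
\end{lemma}
\begin{proof}
Let $N_l$ be the sum on the left and let $\lambda=20\log k$. By Hoeffding's lemma, the two processes $\exp(\pm\lambda N_l-\frac12\lambda^2\sum a_j^2c_j^2/\tau_j^2)$ are supermartingales. Each exceeds $k^2$ at some time with probability at most $k^{-2}$. Also $\lambda a_j/(2\tau_j^2)\leq10\nu$ for $j\geq k$. Sum over $k$.
\end{proof}

A \emph{stretch} is a set of indices $k\leq j<l$, where $k$ is large enough for all the eventual bounds to hold. Its \emph{duration} is $\sum a_j$. We say that $\xi$ has \emph{drift at most} $d_j$ on a stretch if
\[
\xi_l-\xi_k\leq\tfrac1{10}+\sum_{j=k}^{l-1}a_jd_j
\]
holds on it and on all its sub-stretches. Lower bounds are defined likewise, and drift $d\pm e$ means both bounds. By Lemma~\ref{lem-noise}, if $\Delta\xi=ad+(a/\tau)c(S-h)$, then $\xi$ has drift $d\pm10\nu c^2$.

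We use the following \emph{barrier principle} and its mirror image. A sequence with increments $o(1)$, whose drift is at most $0$ whenever it lies in $[s,s+1]$, cannot cross that interval upwards.

Let us define the scaled variables
\[
X=\frac{x}{\tau^2},\quad (M,W,Y)=\frac{(m,w,y)}{\tau},\quad R=\sqrt{1+W^2+Y^2},\quad \Xi=\frac XR ,
\]
and the constants
\[
\begin{gathered}
\delta=\epsilon/100,\quad B=1+40\max(\nu,1),\quad C_1=8/\rho,\quad K=2B+3C_1+6,\\
R_0=100K,\quad\delta'=\delta e^{-5R_0-20},\quad R_*=700\nu/(\rho\delta'^2),\quad R_1=\max(R_0,R_*).
\end{gathered}
\]
We call $\{|\Xi|\leq\delta\}$ the \emph{layer} and $\{\delta'\leq|\Xi|\leq\delta,\ R\geq R_*\}$ the \emph{band}. The increments of $W,Y,R$ are $O(a/\tau)=o(1)$, and $\Delta\Xi=o(1+|\Xi|)$.

\begin{lemma}\label{lem-drift}
\begin{itemize}
\item[(i)] $W$ has drift $h/\tau-W\pm(B+o(|W|))$, and $Y$ has drift $(1+x/2)h/\tau-W-Y/2\pm(B+o(|Y|))$.
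\item[(ii)] In the layer, $R$ has drift at most $B-R/8$, and $P:=W-Y/4$ has drift at least $-\frac34P-\frac1{16}Y-2\delta R-B$.
\item[(iii)] In the band, $\Lambda:=\log|\Xi|$ has drift $\rho Y/2\pm(\rho|Y|/4+1)$.
\end{itemize}
\end{lemma}
\begin{proof}
Changing $\tau_n$ to $\tau_{n+1}$ multiplies $X,M,W,Y$ by $1+o(a)$. All second-order Taylor terms below are $O(a^2/\tau^2)=o(a)$. Part (i) is read off from \eqref{rec}; the noise coefficients $c$ are $1$ and $1+x/2$.

In the layer, $|h|/\tau\leq|X|\leq\delta R$. This gives the claim for $P$. The first-order drift of $R$ is
\[
d_R=-(W^2+WY+Y^2/2)/R\pm2\delta R,
\]
and its noise coefficient satisfies $c_R^2\leq13/4$. The eigenvalues of the quadratic form lie in $[0.19,1.31]$. Part (ii) follows.

Let $\psi=\tanh(z)/z$. In the layer $|z|\leq\delta\tau R\leq3\delta$, so $0.99\leq\psi\leq1$. Apart from the change in $\tau$,
\begin{equation}\label{X}
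\Delta X=\frac a2(\rho\psi Y-1)X+\frac a{2\tau}Y(S-h).
\end{equation}
The first-order drift of $\Lambda$ is thus $(\rho\psi Y-1)/2-d_R/R=\rho\psi Y/2\pm0.85$. Its noise coefficient is $c=Y/(2X)-c_R/R$. In the band, $c^2\leq|Y|/(2\delta'^2R)+7/R$, so $10\nu c^2\leq\rho|Y|/140+1/10$. Part (iii) follows.
\end{proof}

\subsection{Excursions of the Iterates}
The next two lemmas bound how long $\Xi$ can stay above $\delta'$ or below $\delta$. The third controls the passages between these regions.

\begin{lemma}\label{lem-good}
On a stretch with $\Xi\geq\delta'$ we have $\sum a_j\tau_j\leq C$. If the stretch is infinite, then $x_n,y_n\to0$ and $m_n$ converges.
\end{lemma}
\begin{proof}
Here $z\geq\delta'\max(\tau,|y|)$, so $y\coth z$ is bounded. The function $F(x,\tau)=\tau\log\sinh(x/\tau)$ is concave in $x$ and lies between $\tau\log(\delta'\tau)$ and $x$. Also
\[
-\partial_\tau F=z\coth z-\log\sinh z\leq C+\log(1/\tau).
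\]
Hence the changes in $\tau$ increase $H$ by a summable amount. Up to this amount, concavity and \eqref{H} give
\[
\Delta H\leq-\tfrac a2(1-\rho^2)\max(x,\tau)+\tfrac a2(y\coth z+\rho x)(S-h).
\]
The last terms, taken over all indices with $\Xi\geq\delta'$, form an a.s.\ convergent series. Since $H$ is bounded, $\sum a\max(x,\tau)\leq C$.

On an infinite stretch it also follows that $H$ converges. As $|\Delta x|\leq Ca$, we get $x\to0$. Therefore $F\to0$ and $m$ converges. By \eqref{rec}, $\sum ay$ then converges, and $|\Delta y|\leq Ca$ gives $y\to0$.
\end{proof}

On $\{\Xi\leq\delta\}$, define $Z>0$ by
\[
Z^2=\tfrac12Y^2+M^2-2X+\tfrac\epsilon4\sqrt{1+W^2}+1 .
\]
The form $Y^2/2+(W-Y)^2$ has eigenvalues in $[0.21,2.3]$, so
\begin{equation}\label{Z}
R^2/6+2X^-\leq Z^2\leq4R^2+2X^- .
\end{equation}

\begin{lemma}\label{lem-bad}
There is a constant $Z_0$ such that, on every stretch with $\Xi\leq\delta$ and $Z\geq Z_0$,
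\[
\tau_lZ_l\leq\tau_k\big(Z_k+\tfrac1{10}\big)-\frac\epsilon{40}\sum_{j=k}^{l-1}a_j\tau_j .
\]
In particular, $\sum a_j\tau_j\leq C$ on such a stretch.
\end{lemma}
\begin{proof}
First hold $\tau$ fixed during a step. By \eqref{G}, $\Delta(Z^2)\leq ad+(a/\tau)c(S-h)$, where $|c|\leq1$ and
\[
d=-Y^2-\tfrac\epsilon2X^-+3X^++\tfrac\epsilon4(|X|-|W|+1)+o(1)\leq1-\tfrac\epsilon8(R+X^-).
\]
Here we used $X^+\leq\delta R$ and $|W|+|Y|\geq R-1$. By \eqref{Z}, $d\leq1-\epsilon Z/16$.

Now use $\Delta Z\leq\Delta(Z^2)/(2Z)$ and Lemma~\ref{lem-noise}. For large $Z_0$, these increments of $Z$, each increased by $\epsilon a_j/40$, have all their partial sums from $k$ at most $1/10$. Multiply them by the nonincreasing $\tau_j$ and sum by parts. Finally,
\[
(\tau Z)^2=G+\tfrac\epsilon4\tau\sqrt{\tau^2+w^2}+\tau^2
\]
is bounded, and it decreases when $\tau$ is lowered. Both claims follow.
\end{proof}

\begin{lemma}\label{lem-return}
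Suppose that during a stretch $\Xi$ passes from below $\delta'$ to above $\delta$ and then returns below $\delta'$. Suppose also that $R\geq R_*$ whenever this passage is in the layer. Then there is an index $j_1$ of the passage such that
\[
|\Xi_j|\leq2e^{10}\delta'
\]
from $j_1$ up to and including the first $j\geq j_1$ with $R_j<R_1$, or forever if there is no such $j$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem-drift}(iii), in the band the drift of $\Lambda$ is at least $1$ if $Y\geq C_1$, and at least $-8$ if $Y\geq-C_1-1$. The mirror statements also hold.

We use this as follows. Suppose $Y$ starts at or above $-C_1$ and has drift at least $2C_1+4$ whenever $|Y|\leq C_1+1$. By the barrier principle, $Y>-C_1-1$ throughout, and $Y>C_1$ after duration $1$. Therefore
\begin{equation}\label{nine}
\Lambda\text{ loses at most $9$ on any sub-stretch in the band.}
\end{equation}
Under the mirror hypotheses, $Y<C_1+1$ throughout and $\Lambda$ gains at most $9$.

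\emph{Step 1.} On the last ascent of $\Xi$ from $\delta/2$ before it first exceeds $\delta$, $\Lambda$ gains $\log2-o(1)$. So this ascent contains an index $j_0$ with $Y_{j_0}\geq-C_1$. Likewise, the last descent from $2\delta'$ before the first return below $\delta'$ contains an index $j_1$ with $Y_{j_1}\leq C_1$ and $\Xi_{j_1}\leq2\delta'$. Between $j_0$ and $j_1$ we have $h>0$.

\emph{Step 2.} We claim that $W_{j_1}>-K$. Between $j_0$ and $j_1$, the drift of $W$ is nonnegative on $[-K,-K+1]$. If the claim were false, we would thus have $W<-K+1$ on this whole stretch. Then $Y$ would have drift at least $2C_1+4$ whenever $|Y|\leq C_1+1$. By \eqref{nine}, $\Xi$ could not fall from $\delta/2$ to $2\delta'$, a contradiction.

\emph{Step 3.} Let $K'=K+C_1$, so that $P_{j_1}\geq-K'$. Follow the iterates from $j_1$ until one of the conditions
\[
R\geq R_1,\qquad|\Xi|\leq\delta,\qquad Y<C_1+1,\qquad P>-K'-1
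\]
fails. We have $R\leq1+|P|+\frac54|Y|$ and $-Y\geq|Y|-2(C_1+1)$. So by Lemma~\ref{lem-drift}(ii), $P$ has nonnegative drift when $P\leq-K'$, and the fourth condition does not fail.

When $|Y|\leq C_1+1$, the fourth condition gives $W\geq-2K$. Since $R\geq100K$, this forces $W\geq R/2$. The drift of $Y$ is then at most $-(2C_1+4)$. By the mirror image of \eqref{nine}, $Y<C_1+1$ and $|\Xi|\leq2e^{10}\delta'<\delta$. Only the first condition can therefore fail.
\end{proof}

\begin{lemma}\label{lem-lock}
There is $\nu_0=\nu_0(\epsilon)>0$ such that, if $\nu\leq\nu_0$, then almost surely either $\Xi_n\leq\delta$ for all large $n$ or $\Xi_n\geq\delta'$ for all large $n$.
\end{lemma}
\begin{proof}
For $\nu\leq1$, the constants $R_0$ and $\delta'$ depend only on $\epsilon$. Take $\nu_0\leq1$ so small that $R_*\leq1$. If the claim fails, there are arbitrarily late passages as in Lemma~\ref{lem-return}. It suffices to show that after one of them the iterates never leave the layer. By that lemma, we may start at an index with $R<R_0$ and $|X|\leq\delta_2:=2e^{10}\delta'R_0$.

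While $|X|\leq\delta$, Lemma~\ref{lem-drift}(ii) and the barrier principle give $R<R_0+1$. Hence $|M|\leq2(R_0+1)$ and $z=o(1)$. By \eqref{rec} and \eqref{X}, on $\delta_2\leq|X|\leq\delta$ the sequence $\log|X|-\rho M$ has drift at most
\[
-\tfrac12+o(1)+10\nu(R_0+1)^2/\delta_2^2 .
\]
This is negative if $\nu_0$ is small enough. Applying the bound from the last exit of $|X|$ from $[0,\delta_2]$ gives $|X|\leq\delta_2e^{4R_0+5}<\delta$. So $|X|$ never reaches $\delta$.
\end{proof}

\subsection{Spurious Limits}
\begin{lemma}\label{lem-trap}
Let $\sum_na_n\tau_n<\infty$, and let $I\subset(-\rho,0)$ be a compact interval with nonempty interior. With positive probability, $m_n\in I$ for all large $n$.
\end{lemma}
\begin{proof}
\emph{A trapping region.} Let $v=y/\sqrt\tau$. For $z<0$ and $m\in I$, define
\[
E=\tfrac12v^2-2z+\frac{2m}\rho\log|\sinh z|-E_0(m),
\]
where $E_0(m)$ makes the minimum over $(v,z)$ equal to zero. The minimum is attained only at $v=0$, $h=m$. The sublevel sets of $E$ are compact subsets of $\mathbb R\times(-\infty,0)\times I$.

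On such a set $y=O(\sqrt\tau)$, and the increments of $v$ and $z$ are $O(a/\sqrt\tau)$. The noise coefficients below are therefore $O(\sqrt\tau)$, and the second-order terms are $o(a)$. Since $v^2/2-2z=D/\tau$, equations \eqref{rec} and \eqref{D} show that $E$ has drift
\[
-\tfrac32v^2-mY+z+m(Y-z/h)+o(1)=-\tfrac32v^2+\frac zh(h-m)+o(1).
\]
Let $\phi(z,m)=z/h+h-m$, where $h=\rho\tanh z$. Then $y\phi=o(1)$ has drift
\[
(h-m)\phi+\tfrac12v^2h\,\partial_z\phi+o(1).
\]
As $z/h$ increases with $|z|$, we have $h\,\partial_z\phi\geq-1$. Hence $E-y\phi$ has drift at most $-v^2-(h-m)^2+o(1)$. By the barrier principle, $E$ stays bounded for as long as $m\in I$.

During this time, \eqref{H} gives
\[
\Delta H=O(a\tau+a^2+|\Delta\tau|)+ac(S-h)
\]
with $c$ bounded and determined by the past. Also $H=-\rho m+O(\tau)$. The total change of $m$ after episode $n$ therefore tends to zero in probability as $n\to\infty$. So if the iterates start at a late episode with $E$ bounded and $m$ away from the ends of $I$, then $m$ stays in $I$ with probability close to one.

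\emph{Reaching the region.} Every finite sequence of actions has positive probability. It thus suffices to give one sequence along which $E$ is eventually bounded and $m$ tends to an interior point of $I$. Fix an interior point $\bar m$. First choose $S=\sgn(\bar m-w)$. Then $w\to\bar m$ and both actions receive an infinite total step-size, so $m\to\bar m$ and $x,y\to0$.

At a late episode, switch to $S=\sgn(\tau-y)$. Now $\Delta y$ has the sign of $S$ and size between $\epsilon a/2$ and $Ca$. Hence $y$ reaches $\tau$ within a short duration, and $Y\to1$. By \eqref{rec}, $z$ is bounded and the remaining sum $\sum a(|x|+|y|)$ is small. So $m$ and $w$ tend to a common limit $m_\infty$ near $\bar m$. Finally, $\Delta(2z-w)=a(w-z+o(1))$ gives $z\to m_\infty<0$. Since $v\to0$, $E$ is eventually bounded.
\end{proof}

\subsection{Main Result}
\begin{theorem}\label{thm-main}
Let Assumptions~\ref{a1} and \ref{a2} hold with $\nu\leq\nu_0(\epsilon)$. From every initial point, $q_n$ converges almost surely to a point $q_\infty(1,1,1)$. Moreover:
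\begin{itemize}
\item[(i)] If $\sum_na_n\tau_n=\infty$, then almost surely $\|q_n-q^*\|=O(\tau_n)$ and $\pi_{\tau_n}(u_1\mid q_n)=\frac12+O(\tau_n)$.
\item[(ii)] If $\sum_na_n\tau_n<\infty$, then every open subinterval of $(-2+\epsilon/2,-3/2)$ contains $q_\infty$ with positive probability.
\end{itemize}
\end{theorem}
\begin{proof}
Let $\sum a_n\tau_n=\infty$. By Lemmas~\ref{lem-good} and \ref{lem-lock}, $\Xi\leq\delta$ eventually. By Lemma~\ref{lem-bad}, $Z<Z_0$ infinitely often. On a stretch between two such visits, that lemma gives
\[
\tau_lZ_l\leq(Z_0+1)\tau_k-\frac\epsilon{40}\sum a_j\tau_j\leq(Z_0+1)\tau_l,
\]
because $\tau_k-\tau_l=o(\sum a_j\tau_j)$. Thus $Z$ is bounded. By \eqref{Z} and $X\leq\delta R$, so are $R$ and $X$. This proves (i).

Now let $\sum a_n\tau_n<\infty$. If $\Xi\geq\delta'$ eventually, convergence follows from Lemma~\ref{lem-good}. Otherwise $x^+\leq3\delta\tau$ eventually. Then \eqref{G} shows that $G$ converges and $\sum a(y^2+|x|)<\infty$. Hence $x,y\to0$ and $m^2$ converges. Since $\Delta m\to0$, $m$ converges too. Part (ii) follows from Lemma~\ref{lem-trap}.
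\end{proof}

\begin{remark}
For step-sizes of order $n^{-\alpha}$, $1/2<\alpha<1$, and temperatures $\tau_0(n+1)^{-\beta}$ with $0<\beta<\alpha/2$, the limit is a.s.\ $q^*$ if and only if $\alpha+\beta\leq1$. Part (i) also applies to $a_n=(n+1)^{-2/3}$ and $\tau_n=C(n+1)^{-1/3}\sqrt{\log(n+2)}$ with $C$ large. Within the theorem's hypotheses the exponent $1/3$ is the best possible, since $a_n\tau_n\leq\tau_n^3$ eventually. Cooling does not make the limiting policy in (i) greedy: the gap $x_n$ vanishes faster than the temperature.
\end{remark}

\section{Chattering Analysis below the Threshold}
In this section,
\begin{equation}\label{critical}
a_n=a_0(n+1)^{-\alpha},\quad \tfrac12<\alpha<\tfrac23,\qquad\tau_n=c\sqrt{a_n\log(n+2)} .
\end{equation}
Here $\sum a_n\tau_n=\infty$. Lemmas~\ref{lem-noise}--\ref{lem-return} apply for every $c>0$, since they do not need $\nu$ to be small. For a constant $A$, consider the open set
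\[
\mathcal T=\{Y>A,\ |M|<Y,\ Y^2/5<X<Y^2/3\}.
\]

\begin{lemma}\label{lem-trigger}
There is $A=A(\epsilon)$ with the following property. Suppose the scaled state at episode $n$ lies in a fixed compact subset of $\mathcal T$. Then $q$ later enters any given neighbourhood of $q^+$ with conditional probability $1-o(1)$.
\end{lemma}
\begin{proof}
Let $\eta=16/A$ and $A'=\rho A/32$. Follow the iterates until $y\geq\eta$, or until one of
\begin{equation}\label{cone}
y\geq y_n/2,\qquad y^2/8\leq x\leq y^2,\qquad|m|\leq4y
\end{equation}
fails. Until then, $h\geq\frac\rho2\min(y^2/(8\tau),1)\geq A'y$.

Let $J_j=y_n+\sum_{i=n}^{j-1}a_ih_i$. Use the exponential supermartingale with parameter $A'y_n/(24a_n)$. Since $y_n^2/a_n\to\infty$, it shows that with probability $1-o(1)$,
\[
\Big|\sum_{i=n}^{j-1}a_i(1+x_i/2)(S_i-h_i)\Big|\leq J_j/10
\]
up to the stopping time. For large $A$, the recursion for $y$ then gives $0.8J_j\leq y_j\leq1.2J_j$. Also $\sum_{i<j}a_iy_i\leq J_j/A'$, so $|m_j|\leq2y_j$.

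By \eqref{D} and $a\leq y^2$, we have $|\Delta D|\leq Cay^2$ with an absolute constant $C$. Hence $|D_j-D_n|\leq Cy_j^2/A'$. We also know that $-1/6<D_n/y_n^2<1/10$ and $y_n\leq1.25y_j$. For large $A$, it follows that $x_j=y_j^2/4-D_j/2$ lies in $[0.15y_j^2,0.4y_j^2]$. So \eqref{cone} does not fail, and $y$ reaches $\eta$.

At that time $x\geq\eta^2/8$ and $w\leq4\eta<\rho$. Consider \eqref{ode} with $h\equiv\rho$. Its solutions converge to $q^+$, and the region $\{x>0,\ y>0,\ w<\rho\}$ is invariant. Moreover, $h_j-\rho\to0$ wherever $x$ is bounded away from zero from below. So the iterates follow this ODE over any fixed duration with probability $1-o(1)$.
\end{proof}

If the conditional mean of $S$ is changed from $h$ to $h+\tau u$, the limiting ODE of the scaled variables is
\begin{equation}\label{control}
\dot X=\tfrac12\big((\rho X+u)Y-X\big),\qquad\dot W=\rho X+u-W,\qquad\dot M=\tfrac12Y,
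\end{equation}
where $Y=W-M$.

\begin{lemma}\label{lem-control}
There is $\mathcal E=\mathcal E(\epsilon)$ such that, from every initial point, some piecewise constant control with $\int u^2dt\leq\mathcal E$ steers \eqref{control} into $\mathcal T$.
\end{lemma}
\begin{proof}
Start at the origin and apply $u=2A/s$ for a time $s$. As $s\to0$, the end point tends to $(X,Y,M)=(A^2,2A,0)\in\mathcal T$. So one fixed control works from a neighbourhood of the origin. Let $\mathcal E$ be its energy plus one.

Now consider any solution with $u=0$. It satisfies
\begin{equation}\label{explicit}
X(t)=X(0)\exp\big(\rho(M(t)-M(0))-t/2\big).
\end{equation}
If $X$ is bounded, so are $W$ and $M$. Then \eqref{explicit} shows that the solution tends to the origin, and we are done. This covers $X(0)\leq0$, since $Y^2/2+M^2-2X$ has derivative $X-\frac32Y^2$. Assume therefore that $X$ is positive and unbounded.

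\emph{Case 1: the solution explodes at a finite time $T$.} Then $W$ is unbounded. Since $We^t$ increases, $W\to\infty$ and $\sup_{s\leq t}|W(s)|=O(W(t))$ as $t\uparrow T$. Hence $M=o(W)$ and $Y\sim W$. The function $\bar D=Y^2/2-2X$ has derivative $-\bar D/2-\frac54Y^2-MY$, so in the same way $\bar D=o(Y^2)$. Thus $X/Y^2\to1/4$ and the solution enters $\mathcal T$.

\emph{Case 2: the solution exists for all time.} We have $2\ddot M+3\dot M+M=\rho X$. So $\zeta=\log X$ satisfies
\[
2\ddot\zeta+3\dot\zeta+\zeta=\rho^2e^\zeta-t/2+\text{constant}.
\]
Fix a level $\zeta_1$. For large $t$, the right side is below $\zeta_1$ whenever $\zeta\leq\zeta_1+1$. The impulse response $e^{-t/2}-e^{-t}$ of the left side is nonnegative. Hence, if $\zeta=\zeta_1$ and $\dot\zeta\leq0$ at a late time, then $\zeta\leq\zeta_1$ afterwards. This contradicts unboundedness, so $X\to\infty$.

Choose a time at which $Y>0$ and after which $\rho^2X\geq2$. Apply $u=1$ for a short time. Let $\tilde X,\tilde M$ belong to the new solution and let $d=\tilde M-M$. After the kick, $d>0$ and $\dot d>0$. The kick increases $\tilde Xe^{-\rho\tilde M+t/2}$, so $\tilde X\geq Xe^{\rho d}$ from then on. Therefore
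\[
2\ddot d+3\dot d\geq\rho X(e^{\rho d}-1)-d\geq\rho d^2 .
\]
For small $\kappa>0$, the inequality $\dot d\geq\kappa d^{3/2}$ holds just after the kick. It persists, because at equality the derivative of $\dot d-\kappa d^{3/2}$ is at least $\frac12(\rho d^2-3\kappa d^{3/2}-3\kappa^2d^2)>0$. So the new solution explodes, and Case 1 applies.
\end{proof}

\begin{theorem}\label{thm-chatter}
Assume \eqref{critical}. There are constants $0<c_0\leq C_0<\infty$, depending only on $\epsilon$ and $\alpha$, such that from every initial point:
\begin{itemize}
\item[(i)] if $c\geq C_0$, then $q_n\to q^*$ almost surely;
\item[(ii)] if $0<c<c_0$, then almost surely both $q^*$ and $q^+$ are limit points of $q_n$.
\end{itemize}
\end{theorem}
\begin{proof}
Part (i) is Theorem~\ref{thm-main}(i). For (ii), choose $Z_1\geq Z_0$ so that $\mathcal K=\{\Xi\leq\delta,\ Z\leq Z_1\}$ contains $\{|\Xi|\leq\delta,\ R\leq R_1\}$. By \eqref{Z}, $\mathcal K$ is compact in the scaled variables.

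By Lemma~\ref{lem-return}, a stretch that avoids $\mathcal K$ splits into at most four pieces. On these, in turn, $\Xi\geq\delta'$, $\Xi\leq\delta$, $\Xi\geq\delta'$ and $\Xi\leq\delta$. By Lemmas~\ref{lem-good} and \ref{lem-bad}, $\sum a_j\tau_j\leq C$ on such a stretch. In particular, $\mathcal K$ is visited infinitely often, so $q^*$ is a limit point.

By Lemma~\ref{lem-control} and compactness, finitely many controls of energy at most $\mathcal E$ steer all of $\mathcal K$ into the interior of a compact subset $\mathcal T'$ of $\mathcal T$. Let $T$ bound their durations. At a visit to $\mathcal K$ in episode $n$, let $u$ be the corresponding control. Let $\mathbb Q$ be the law under which $S_j$ has conditional mean $h_j+\tau_ju(\sum_{i=n}^{j-1}a_i)$ while the control lasts.

Under $\mathbb Q$, the mean field of the scaled iterates tends to \eqref{control} uniformly on compact sets. Their noise has total variance $O(a_n/\tau_n^2)=o(1)$. By Doob's and Gronwall's inequalities, the event $\Omega_n$ of reaching $\mathcal T'$ in this time has $\mathbb Q$-probability $1-o(1)$.

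One step contributes at most $\tau_j^2u^2/(1-\rho^2)$ to the relative entropy of $\mathbb Q$ with respect to the true conditional law $\mathbb P$. Therefore
\[
\mathrm{KL}(\mathbb Q\|\mathbb P)\leq(1+o(1))\frac{c^2\mathcal E\log n}{1-\rho^2}.
\]
The entropy inequality $\mathbb Q(\Omega_n)\log(1/\mathbb P(\Omega_n))\leq\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2$ now gives, for large $n$,
\[
\mathbb P(\Omega_n)\geq n^{-2c^2\mathcal E/(1-\rho^2)} .
\]

Start a trial of duration $T$ at the first visit to $\mathcal K$ after the previous trial has ended. Since $\sum a_j\tau_j\leq C$ between trials, at least a constant times $n^{1-3\alpha/2}$ trials start in $[n,2n]$, for all large $n$. Define $c_0$ by
\[
2c_0^2\mathcal E=(1-\rho^2)(1-3\alpha/2).
\]
This is possible because $\mathcal E$, unlike $\mathcal K$, does not depend on $c$. For $c<c_0$, the conditional success probabilities have an infinite sum. By the conditional Borel--Cantelli lemma, $\mathcal T'$ is visited infinitely often. Lemma~\ref{lem-trigger} and L\'evy's zero-one law show that $q^+$ is a limit point.
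\end{proof}

\section{Chattering Analysis at Zero Temperature}
Now let $\tau_n=0$ and $a_n=a_0(n+1)^{-\alpha}$ with $1/2<\alpha\leq1$. Fix $0<\gamma<\alpha-1/2$ and $\eta=\rho^3/400$. We call a full oscillation a \emph{swing}, defined as follows. A swing starts when $|x|$, $|m-\rho|$ and $|w-\rho|$ are all at most $\eta$, that is, near $q^+$. It ends at the first later episode with $m\leq\rho/2$. Only then can the next swing start.

Let $\sgn(x_j)=\pm1$ denote the greedy action, with the tie-breaking rule deciding when $x_j=0$. The variables $\sigma_j=S_j\sgn(x_j)$ are i.i.d.\ with mean $\rho$. By Hoeffding's inequality and the Borel--Cantelli lemma, almost surely for all large $k$,
\begin{equation}\label{block}
\sum_{j=k}^{k+L-1}\sigma_j\geq\tfrac34\rho L\qquad\text{whenever }\log^2k\leq L\leq2\log^2k .
\end{equation}
Call $j$ a \emph{crossing} if $x_jx_{j+1}\leq0$. At a crossing, $|x_j|$ and $|x_{j+1}|$ are at most $a_j|y_j|$. Call the crossing \emph{large} if $|y_j|\geq2a_jj^\gamma$.

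\begin{lemma}\label{lem-cross}
Almost surely, every late swing that ends contains a large crossing $N$ with $y_N<0$ and $w_N\geq\rho/2$.
\end{lemma}
\begin{proof}
Suppose that $j$ is a late large crossing with $y_j>0$. During the preceding $L=\lceil\log^2j\rceil$ episodes, $y=(1+o(1))y_j$ and $|x|=o(y_j)$. Now $\Delta|x|\geq\frac a2(\sigma y-|x|)$ and \eqref{block} give $|x_j|\geq\rho La_jy_j/4$. This is a contradiction, so all late large crossings have $y<0$.

Let $H=|x|-\rho m$, the zero-temperature limit of the function in \eqref{H}. Away from crossings,
\[
\Delta H=\tfrac a2\big[(\sigma-\rho)y-(1-\rho\sigma)|x|\big]\leq\tfrac a2(\sigma-\rho)y,
\]
and the terms on the right form a convergent series. A crossing adds at most $2a|y|$. These additions are summable over the crossings that are not large. Hence $H\leq3\eta-\rho^2$ from the start of a late swing until its first large crossing $N$. With Lemma~\ref{lem-bound}, this gives $m\geq\rho-3\eta/\rho$ and $|x|\leq4\eta$. In particular, $N$ occurs before the swing ends.

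If $w_N<\rho/2$, then before $N$ there is a stretch on which $w$ falls through $[\rho/2,3\rho/4]$. Its duration is at least $\rho/8-o(1)$. On it $y\leq-\rho/5$, so it contains no crossing. Thus $\Delta|x|\leq a\sigma y/2$ there, and $|x|$ decreases by at least $\rho^3/80-o(1)>4\eta$. This is impossible.
\end{proof}

\begin{lemma}\label{lem-quiet}
For $N$ as in Lemma~\ref{lem-cross} and large enough, $m_j$ is decreasing on $N\leq j\leq\exp(N^{\gamma/4})$.
\end{lemma}
\begin{proof}
Let $r=\sqrt{2D}$ and $e=y+r$, so that $x=(y^2-r^2)/4$. At episode $N$ we have $e=O(a)$ and $aN^\gamma\leq r\leq m$. We show by induction that, throughout the stated range,
\begin{equation}\label{rest}
|e_j|\leq a_jN^{2\gamma/3},\qquad r_j\geq\tfrac12a_jN^\gamma,\qquad m_j\geq-\tfrac1{10}N^{-\gamma}.
\end{equation}
Below, $o(1)$ refers to $N\to\infty$ and is uniform in $j$. While \eqref{rest} holds, $y=-(1+o(1))r$ and $x=o(r^2)$. So \eqref{rec} and \eqref{D} give
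\begin{equation}\label{r}
\begin{gathered}
\Delta r=a\Big[(1+o(1))m-(\tfrac32+o(1))r+(1+o(1))\frac{ab^2}{2r}\Big],\\
\Delta m=-(\tfrac12+o(1))ar,\qquad\Delta e=a(S+o(1)).
\end{gathered}
\end{equation}
In particular, $m$ decreases. It remains to check that no condition in \eqref{rest} can be the first to fail.

The signs of $e$ and $x$ are opposite. So $\Delta|e|=-a(\sigma+o(1))$ while $e$ keeps its sign. By \eqref{block}, starting from $e=O(a)$ at episode $k$, it must vanish or change sign within $2\log^2k$ episodes. Hence $|e_j|\leq Ca_j\log^2j\leq Ca_jN^{\gamma/2}$.

Next suppose that $r\leq aN^\gamma$. Then $r=o(N^{-\gamma})$, since $2\gamma<\alpha$. If $m\geq1/4$, then $\Delta r>0$. Otherwise $|b|\geq0.7$, so $ab^2/(2r)\geq0.24N^{-\gamma}$, and again $\Delta r>0$. As $a$ decreases and $|\Delta r|\leq Ca$, we get $r_j/a_j\geq N^\gamma-C$.

Finally, let $J=r-\frac32m$, which is negative at episode $N$. If $m\geq0$ and $J\geq0$, then \eqref{r} gives $\Delta J\leq a(-r/13+Ca/r)$. Hence $J\leq C\sqrt{a_N}$ while $m\geq0$. When $m$ first becomes negative, we thus have $G=r^2/2+m^2=O(a_N)$. From then on, \eqref{G} and $x=o(y^2)$ give $\Delta G\leq Ca^2$. Therefore
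\[
m^2\leq C(a_N+N^{1-2\alpha})=o(N^{-2\gamma}).
\]
This completes the induction.
\end{proof}

\begin{theorem}\label{thm-greedy}
Let $n_1<n_2<\cdots$ be the starting episodes of the swings of $\epsilon$-greedy SARSA with these step-sizes. Almost surely, with finitely many exceptions,
\[
n_{k+1}\geq\exp\big(n_k^{\gamma/4}\big).
\]
Consequently, at most $\log^*n+O(1)$ swings start in the first $n$ episodes.
\end{theorem}
\begin{proof}
Apply Lemmas~\ref{lem-cross} and \ref{lem-quiet} to the $k$th swing, with $N\geq n_k$. Before the next swing starts, $m$ must rise from $\rho/2$ to $\rho-\eta$ at some time after $N$. This cannot happen by episode $\exp(N^{\gamma/4})$.

The numbers $s_k=\frac\gamma8n_k^{\gamma/4}$ then satisfy $s_{k+1}\geq e^{s_k}$ for large $k$. This gives the second claim.
\end{proof}

\section{Conclusions}
On Gordon's problem, the mean ODE of softmax SARSA is globally stable at every temperature. Recurrent chattering is therefore caused by sampling noise. It stops once the step-size is small compared with the square of the temperature, up to a logarithm, which explains the observation in \cite{guin2025}. The temperature can be lowered to a large multiple of $\sqrt{a_n\log n}$, but in general not to a small multiple. Above this threshold, $\sum_na_n\tau_n=\infty$ is exactly the condition that excludes spurious limits. At zero temperature, full oscillations become so rare that a simulation may suggest that they have ended.

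We have not determined the critical constant in Theorem~\ref{thm-chatter}, and we have not treated positive temperatures of smaller order than $\sqrt{a_n\log n}$. Theorem~\ref{thm-greedy} is an upper bound only; we have not proved that there are infinitely many swings. As future work, one can ask whether the same threshold governs general problems in which the features force two actions to have equal estimated values.

\end{document}
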